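# Sketched Reward Imputation for Federated Linear Contextual Bandits: Collaboration Costs $\widetilde\Theta(Md^2)$ Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a federated linear contextual bandit, $M$ agents face changing action sets in $\mathbb R^d$, share one reward parameter, and communicate through a server. The best known protocols that match centralized regret send $\widetilde O(M^{3/2}d^3)$ bits, or $\widetilde O(M^2d^3)$ bits when agents are asynchronous. Known lower bounds are of order $Md$. We improve both sides to $Md^2$, up to logarithmic factors. In our protocol, an agent receives a sketch of the other agents' actions and imputes their rewards from the current parameter. The protocol is asynchronous, makes $\widetilde O(Md)$ contacts and sends $\widetilde O(Md^2)$ bits. Its regret over $T$ rounds is $\widetilde O(d\sqrt T+Md)$ in general and $\widetilde O(\sqrt{KdT}+Md)$ with $K$ actions, without spectral assumptions. Conversely, every protocol that sends fewer than $cMd^2/\log d$ bits has regret $\Omega(\sqrt{MdT/\log d})$ on some two-action instance, which is essentially the regret without communication. For a bounded number of actions and long horizons, collaboration therefore has an all-or-nothing threshold at $\widetilde\Theta(Md^2)$ bits.

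## 1 Introduction

Linear contextual bandits are often run by many agents that serve different users but learn the same reward model. Pooling the data of $M$ agents reduces the worst-case total regret by a factor of $\sqrt M$. We ask how many bits must be exchanged to obtain this gain.

For a fixed action set, or contexts from a known distribution, about $Md$ numbers suffice (Wang et al., 2020; Amani et al., 2023). Arbitrary action sets are harder, because an agent does not know which directions the others have explored. The standard solution is to exchange $d\times d$ Gram matrices. This costs $\widetilde O(M^{3/2}d^3)$ with global synchronization (Wang et al., 2020) and $\widetilde O(M^2d^3)$ without it (He et al., 2022; Fan et al., 2023). Low-rank sketches shorten the messages, but the regret then depends on the spectral tail of the data (Yang et al., 2026). The best lower bound we know is $\Omega(Md)$ (Amani et al., 2023).

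Our starting point is the imputation regularized ridge regression of Zhang et al. (2023). Working with a single batched learner, they fill in the rewards of non-executed actions using the current parameter, and they sketch the resulting regression to save time. We apply this idea to the rewards of *other agents*. Imputed rewards need not be transmitted, and the rows that carry them tolerate a very coarse sketch. Our contributions are as follows.

(1) We give an asynchronous protocol with $O(Md\log T)$ contacts and $O(Md^2\log^3T)$ bits. It saves a factor of $\widetilde\Theta(M)$ in contacts and $\widetilde\Theta(Md)$ in bits over earlier asynchronous protocols for general action sets.

(2) We prove a lower bound of $\Omega(Md^2/\log d)$ bits for all protocols, including interactive and synchronous ones.

(3) When the server may poll agents, we obtain regret $\widetilde O(d\sqrt T)$ against environments that see every reward, and $\widetilde O(\sqrt{dT\log K})$ against oblivious ones. Both results use $\widetilde O(Md^2)$ bits.

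**Related Work.** The closest protocol is FedLinUCB (He et al., 2022), from which we take the use of local triggers and stale copies of the server's state. Sketching curvature while keeping the gradient exact is the principle of the iterative Hessian sketch (Pilanci and Wainwright, 2016) and of sketched online Newton methods (Luo et al., 2016; Calandriello et al., 2017). Jun et al. (2017) derive confidence sets from online updates.

Our sketch is online row sampling (Cohen et al., 2016). Its robustness to adaptive streams is due to Goranci et al. (2026), and we include a short proof of the version we need. Our lower bound uses a variant of the Gap-Hamming bound of Chakrabarti and Regev (2012), proved by a second-moment argument in the spirit of Vidick (2012). Its new ingredients are an instance that makes every agent solve about $d$ such problems, and a potential that prevents their costs from being shared.

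## 2 Problem Formulation and Analysis

Write $\|x\|_A^2=x^\top Ax$. The horizon $T\ge\max\{d,M,2\}$ is known, and $\tau=\ln(3T)$. The notation $\widetilde O$ hides powers of $\tau$. The unknown parameter satisfies $\|\theta^*\|\le1$.

> **Protocol 1: Federated linear contextual bandit.** For $t=1,\dots,T$:
> 1. The environment activates an agent $i_t\in[M]$ and shows it a compact subset $\mathcal D_t$ of the unit ball.
> 2. The agent plays $x_t\in\mathcal D_t$ and privately observes $y_t=\langle x_t,\theta^*\rangle+\eta_t$.
>
> Before and after the action, messages may be sent over the $M$ private links between the agents and the server.

The regret is
$$\mathrm{Reg}=\sum_{t=1}^T\max_{x\in\mathcal D_t}\langle x-x_t,\theta^*\rangle .$$

**Environment.** The environment may adapt to the *public history*, which consists of all past agents, action sets, actions and messages. The noise $\eta_t$ is a fresh draw from a centered $1$-sub-Gaussian law, which may depend on that history and on $x_t$. An environment is *oblivious* if its agents, action sets and per-action noise laws are fixed in advance. It is *reward-adaptive* if it may also use all past rewards. Reward-adaptive environments are considered only in Section 5.

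**Communication.** Each round contains finitely many time slots. What a party sends in a slot depends on its observations, the messages it has received, and random coins. Messages use a prefix-free encoding that includes their slot and direction, so timing carries no free information. The cost is the total number of bits on all links. A protocol is *asynchronous* if round $t$ uses only the link of $i_t$. A *polling* protocol may use any link. Local computation is not charged.

The following observation explains why imputation is useful here.

**Theorem 1 (Lossless Imputation).** *Let $w$ minimize $\|L\theta-z\|^2+\|\theta\|^2$. For any new data $(X,y)$, the ridge estimate from the pooled data minimizes*
$$\|X\theta-y\|^2+\|L\theta-Lw\|^2+\|\theta-w\|^2 .$$

*Proof.* The old objective equals $\|\theta-w\|^2_{I+L^\top L}$ plus a constant. ∎

Thus the old rewards $z$ can be replaced by the imputed rewards $Lw$. What remains expensive is $L$. Sketching $(L,z)$ down to a few rows would discard most of the information in the rewards. A sketch of $(L,Lw)$, in contrast, is still fitted exactly by $w$, so its error affects only the next correction to $w$. We will show that these errors do not accumulate.

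## 3 Reward Imputation for Federated Updating

**Formulation of Reward Imputation.** The server stores a parameter $w$ and a sketch $\Gamma$ of the actions in all reported buffers. Let $A=I+\Gamma^\top\Gamma$. An agent with a buffer $(X,y)$ computes
$$
w^+=\arg\min_\theta\ \underbrace{\|X\theta-y\|^2}_{\text{own rewards}}+\underbrace{\|\Gamma\theta-\Gamma w\|^2}_{\text{sketched imputed rewards}}+\|\theta-w\|^2. \tag{1}
$$
Unlike Zhang et al. (2023), we leave the observed term unsketched. It never leaves the agent.

**Short Messages using Sketching.** For each buffered action $x$, let $p(x)$ be the smallest power of two that is at least
$$\min\bigl\{1,\max\{48\tau\|x\|_{A^{-1}}^2,\,1/T\}\bigr\}. \tag{2}$$
Independently with probability $p(x)$, the row $x/\sqrt{p(x)}$ is appended to $\Gamma$. It is sent as the pair $(x,p(x))$. Rows are never changed, so each agent downloads each row at most once.

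To make messages finite, all action vectors and parameters are rounded toward zero to multiples of $\rho=T^{-5}$. From now on, actions mean rounded actions. This changes each mean reward by at most $\rho\sqrt d$ and the regret by at most $1$.

**Action Selection using Imputed Rewards.** Agent $i$ holds the copy $(w^i,A^i)$ from the end of its last contact. It uses one of two rules.

- *UCB:* maximize $\langle x,w^i\rangle+\beta\|x\|_{(A^i)^{-1}}$, where $\beta^2=170d\tau$.
- *Inverse gap weighting (IGW), for $|\mathcal D_t|\le K$:* let $\hat f(x)$ be $\langle x,w^i\rangle$ clipped to $[-1,1]$, and let $\hat x$ maximize it. Play each $x\ne\hat x$ with probability $1/(|\mathcal D_t|+\mu(\hat f(\hat x)-\hat f(x)))$, and play $\hat x$ otherwise. Here $\mu=\sqrt{KT/(d\tau^4)}$.

> **Algorithm 1: Federated updating with Sketched Imputed Rewards (FedSIR).**
> Initially $\Gamma$ and all buffers are empty, $w=w^i=0$, $A^i=I$ and $q^i=0$. In round $t$, agent $i=i_t$ proceeds as follows.
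>
> **Quiet round.** If $q^i+\|x\|^2_{(A^i)^{-1}}<1/M$ for every $x\in\mathcal D_t$, choose $x_t$ by the action rule. Buffer $(x_t,y_t)$ and add $\|x_t\|^2_{(A^i)^{-1}}$ to $q^i$.
>
> **Contact.** Otherwise:
> 1. Play any action that violates this inequality, and buffer the result.
> 2. Download $w$ and the unseen rows of $\Gamma$.
> 3. Solve (1) and round the solution. Then sample the buffered actions by (2).
> 4. Upload the new parameter, which replaces $w$, and the sampled rows.
> 5. Set $(w^i,A^i)$ to the new server state, empty the buffer and set $q^i=0$.

| Protocol | Asynchronous | Leading regret term | Communication |
|---|---|---|---|
| Wang et al. (2020) | no | $d\sqrt T$ | $M^{3/2}d^3$ |
| He et al. (2022) | yes | $d\sqrt T$ | $M^2d^3$ |
| Fan et al. (2023), few actions | yes | $\sqrt{dT}$ | $M^2d^3$ |
| Yang et al. (2026), sketch size $l$ | yes | depends on spectral tail | $lM^2d^2$ |
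| **FedSIR** | yes | $d\sqrt T$ or $\sqrt{KdT}$ | $Md^2$ |
| **Section 5** | no | $d\sqrt T$ or $\sqrt{dT\log K}$ | $Md^2$ |

*Table 1: Regret and communication up to logarithmic factors. Earlier results count real numbers, and ours count bits.*

## 4 Theoretical Analysis

We bound the sketching error, the estimation error and the regret, and then state the lower bound. The proofs are in Appendices A and B.

Number the contacts $n=1,\dots,N$ in time order. Let $X_n$ be the actions in the buffer used at contact $n$, and let $(w_n,A_n)$ be the server state afterwards. Put $H_n=X_n^\top X_n$ and $V_n=I+\sum_{k\le n}H_k$. The next two theorems hold together with probability at least $1-1/T$, under either action rule.

**Theorem 2 (Sketching Error and Communication).** *For all $n$, $\frac12V_n\preceq A_n\preceq\frac32V_n$. There are $N\le10Md\tau$ contacts, the sketch has $O(d\tau^2)$ rows, and $O(Md^2\tau^3)$ bits are sent.*

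**Theorem 3 (Estimation Error of Imputation).** *For all $n$, $\|w_n-\theta^*\|_{A_n}\le\beta$. Moreover, the copies used in quiet rounds satisfy*
$$\sum_{t\ \mathrm{quiet}}\langle x_t,w^{i_t}-\theta^*\rangle^2=O(d\tau^4).$$

**Remark 1 (No Loss from Sketching or Staleness).** The sketch is accurate only to a constant factor, yet $\beta$ has the same order as for exact ridge regression. Neither bound in Theorem 3 depends on $M$.

**Theorem 4 (Regret of FedSIR).** *With UCB,*
$$\mathbb E\,\mathrm{Reg}=O(d\tau\sqrt T+Md\tau).$$
*With IGW and at most $K$ actions per round,*
$$\mathbb E\,\mathrm{Reg}=O(\tau^2\sqrt{KdT}+Md\tau).$$
*Both bounds remain valid if communication is stopped at a worst-case budget of $O(Md^2\tau^3)$ bits.*

**Theorem 5 (Communication Lower Bound).** *There are absolute constants $c>0$ and $d_0$ such that the following holds for all $M\ge1$, $d\ge d_0$ and $T\ge Md^4$. Suppose that a polling protocol, possibly with shared randomness, sends at most $cMd^2/\ln d$ bits in expectation on every oblivious instance with at most two actions per round and standard Gaussian noise. Then on one such instance,*
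$$\mathbb E\,\mathrm{Reg}\ge c\sqrt{MdT/\ln d}.$$

For a constant number of actions and oblivious environments, a single learner has minimax regret $\widetilde\Theta(\sqrt{dT})$ when $T\ge d^2$ (Chu et al., 2011). Agents that never communicate can achieve $\widetilde O(\sqrt{MdT})$ in total. Theorems 4 and 5 therefore give the following.

**Corollary 6 (All-or-Nothing Threshold).** *Fix $K\ge2$, and let $d\ge d_0$ and $T\ge Md^4+M^2d$. There is a constant $C$ such that, for both asynchronous and polling protocols, the minimax regret over oblivious $K$-action instances is*
$$
\begin{cases}
\widetilde\Theta(\sqrt{MdT})&\text{with a budget of at most }cMd^2/\ln d\text{ bits},\\[2pt]
\widetilde\Theta(\sqrt{dT})&\text{with a budget of at least }CMd^2\tau^3\text{ bits}.
\end{cases}
$$

**Remark 2 (Scope).** For unrestricted action sets, Theorem 5 shows that regret $\widetilde O(d\sqrt T)$ requires $\widetilde\Omega(Md^2)$ bits once $M\ge d\,\mathrm{polylog}\,T$. We do not prove this for smaller $M$. Also, the noise condition of He et al. (2022) lets the environment react to unreported rewards, whereas Theorem 4 does not. The next section covers that case with polling.

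## 5 Extensions of the Approach

We address two further questions.

**RQ1 (Stronger Environments):** *Do $\widetilde O(Md^2)$ bits suffice when the environment sees every reward?*

**RQ2 (Many Actions):** *Can the dependence on $K$ be made logarithmic at the same cost?*

**Repeated Imputation.** With polling, all agents can share one state $(w,A)$. Each played action is sampled immediately by (2). Whenever a row is kept, it is broadcast and $w$ is refitted. A refit starts from zero and performs $O(\tau)$ rounded steps
$$
w\leftarrow w+\tfrac12A^{-1}\Bigl(\sum_{i=1}^M X^{(i)\top}\bigl(y^{(i)}-X^{(i)}w\bigr)-w\Bigr), \tag{3}
$$
where $(X^{(i)},y^{(i)})$ is all the data of agent $i$. Each step minimizes the linearized ridge objective plus the imputation term $2\|\theta-w\|_A^2$, and needs one vector from each agent.

**Theorem 7 (Polling Protocols).**

*(a) Against reward-adaptive environments, expected regret $O(d\tau\sqrt T)$ is attainable with $O(Md^2\tau^4)$ bits.*

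*(b) Against oblivious environments with at most $K$ actions per round, expected regret $O(\tau\sqrt{dT\ln(KT)})$ is attainable with $O(Md^2\tau^5)$ bits.*

The proof is in Appendix C.

## 6 Conclusion

Imputing other agents' rewards on a coarse sketch of their actions preserves centralized accuracy with $\widetilde O(Md^2)$ bits. For a bounded number of actions, substantially fewer bits give essentially no worst-case benefit over learning alone. Two cases remain open: the exact cost for unrestricted action sets when $M\ll d$, and the cost for asynchronous protocols against reward-adaptive environments.

## Appendix A: Proofs of the Upper Bounds

Let $\delta=e^{-2\tau}=1/(9T^2)$, $e_n=w_n-\theta^*$, $\widehat H_n=A_n-A_{n-1}$ and $\kappa_n=\operatorname{tr}(A_{n-1}^{-1}H_n)$. Let $m(n)$ be the previous contact of the agent that makes contact $n$, or $0$ if there is none.

The quiet actions of a buffer contribute less than $1/M$ to $\kappa_n$, and its last action contributes at most $1$. Hence, always,
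$$\kappa_n\le2,\qquad H_n\preceq2A_{n-1}. \tag{4}$$

A buffered reward influences nothing until its contact. We may therefore draw its noise at that contact without changing the law of the run. Given everything generated before this draw, $X_n$, $A_{n-1}$ and $e_{n-1}$ are fixed, and the noise vector $\boldsymbol\eta_n$ has independent centered $1$-sub-Gaussian entries. Write $\xi_n=X_n^\top\boldsymbol\eta_n$. The sampling coins of contact $n$ are tossed after $e_n$ is determined.

We repeatedly use Ville's inequality: a nonnegative supermartingale started at $a$ ever reaches $b$ with probability at most $a/b$. The failure probabilities below sum to $(5T+4)\delta\le1/T$.

### A.1 Proof of Theorem 2

**Spectral approximation.** List the actions in the order in which they are considered for sampling. Let $s_j=1/p_j$ if the $j$-th is kept, and $s_j=0$ otherwise. Define
$$G_j=I+\sum_{l\le j}x_lx_l^\top,\qquad z_j=G_j^{-1/2}x_j,\qquad Q_j=G_j^{-1/2}G_{j-1}^{1/2}.$$
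Then $Q_jQ_j^\top+z_jz_j^\top=I$. The normalized error $Y_j=G_j^{-1/2}\sum_{l\le j}(s_l-1)x_lx_l^\top G_j^{-1/2}$ satisfies
$$Y_j=Q_jY_{j-1}Q_j^\top+(s_j-1)z_jz_j^\top .$$
For the analysis, replace $s_j$ by $1$ whenever $p_j<\min\{1,32\tau\|z_j\|^2\}$.

Fix $\vartheta=\pm8\tau$ and put $u=\vartheta(s_j-1)\|z_j\|^2$. Conditionally on the past, $u$ is centered and $|u|\le1/4$. Hence $\ln\mathbb Ee^u\le\mathbb Eu^2\le2\tau\|z_j\|^2$.

Lieb's theorem gives $\mathbb E\operatorname{tr}e^{H+X}\le\operatorname{tr}e^{H+\ln\mathbb Ee^X}$ for fixed symmetric $H$ and random symmetric $X$ (Tropp, 2012, Corollary 3.3). Thus, conditionally on the past,
$$
\mathbb E\operatorname{tr}e^{\vartheta Y_j}\le\operatorname{tr}\exp\bigl(Q_j\,\vartheta Y_{j-1}\,Q_j^\top+2\tau z_jz_j^\top\bigr)\le\operatorname{tr}e^{\vartheta Y_{j-1}}+e^{2\tau}.
$$
The last step is Cauchy interlacing. Indeed, $[Q_j,z_j]$ has orthonormal rows, so the exponent is a compression of $\operatorname{diag}(\vartheta Y_{j-1},2\tau)$.

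Apply Ville's inequality to $\operatorname{tr}e^{\vartheta Y_j}+(T-j)e^{2\tau}$ at level $e^{4\tau}$, for both signs. Except with probability $4T\delta$, we have $\|Y_j\|\le1/2$ for all $j$.

On this event no replacement occurs, by induction over contacts. If $A_{n-1}\preceq\frac32V_{n-1}$, then $48\tau\|x_j\|^2_{A_{n-1}^{-1}}\ge32\tau\|z_j\|^2$ for every action of contact $n$. This proves the spectral claim.

**Contacts.** By the spectral claim and (4),
$$\ln\frac{\det V_n}{\det V_{n-1}}\ge\ln(1+\kappa_n/2)\ge\kappa_n/4 .$$
Also $\|V_n\|,\|A_n\|\le3T$. Therefore
$$\sum_n\kappa_n\le4d\tau,\qquad \ln\det A_N\le d\tau. \tag{5}$$
If $A_{n-1}\preceq2A_{m(n)}$, the contact condition gives $\kappa_n\ge1/(2M)$. This happens at most $8Md\tau$ times. Otherwise $\det A_{n-1}\ge2\det A_{m(n)}$, which happens at most $2d\tau$ times per agent. So $N\le10Md\tau$.

**Bits.** Conditionally on the past, $\mathbb E\exp(\mathbf 1\{j\text{ is kept}\}-2p_j)\le1$. Except with probability $\delta$, the number of kept rows is therefore at most $2\sum_jp_j+2\tau$. By (2) and (5), this is $O(d\tau^2)$.

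Each row takes $O(d\tau)$ bits and crosses each link at most once. Each contact also carries $O(1)$ headers and two parameters. A parameter takes $O(d\tau)$ bits, since $\|w_n\|\le1+\beta$ by A.2, which does not use the bit count. The total is $O(Md^2\tau^3)$. ∎

### A.2 Proof of Theorem 3: the confidence radius

The optimality condition of (1) gives
$$A_{n-1}(e_n-e_{n-1})=\xi_n-H_ne_n+r_n. \tag{6}$$
The vector $r_n$ collects the rounding errors. Rounding actions contributes at most $T\rho\sqrt d$ to its norm. Rounding the solution contributes at most $\|A_{n-1}+H_n\|\rho\sqrt d\le4T\rho\sqrt d$. Hence $\|r_n\|\le1/T$.

Let $h=e_n-e_{n-1}$. Taking the inner product of (6) with $2e_n$ gives
$$
\|e_n\|_{A_{n-1}}^2-\|e_{n-1}\|_{A_{n-1}}^2+\|h\|_{A_{n-1}}^2=2\langle e_{n-1}+h,\xi_n\rangle-2\|e_n\|_{H_n}^2+2\langle e_n,r_n\rangle .
$$
We use three inequalities, the second of which follows from (4):
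$$2\langle h,\xi_n\rangle\le\tfrac12\|h\|^2_{A_{n-1}}+2\|\xi_n\|^2_{A_{n-1}^{-1}},$$
$$\tfrac18\|e_{n-1}\|_{H_n}^2\le\tfrac14\|e_n\|_{H_n}^2+\tfrac12\|h\|_{A_{n-1}}^2,\qquad 2\langle e_n,r_n\rangle\le\frac{4+\|e_n\|^2/4}{T}.$$
Together they give
$$
\begin{aligned}
\|e_n\|_{A_{n-1}}^2+\tfrac74\|e_n\|_{H_n}^2\le{}&\|e_{n-1}\|_{A_{n-1}}^2+\bigl(2\langle e_{n-1},\xi_n\rangle-\tfrac18\|e_{n-1}\|_{H_n}^2\bigr)\\
&+2\|\xi_n\|_{A_{n-1}^{-1}}^2+\frac{4+\|e_n\|^2/4}{T}.
\end{aligned} \tag{7}
$$

Each of the following holds for all $n$, except with probability $\delta$:
$$\sum_{k\le n}\bigl(2\langle e_{k-1},\xi_k\rangle-\tfrac18\|e_{k-1}\|_{H_k}^2\bigr)\le32\tau, \tag{8}$$
$$\sum_{k\le n}\bigl(\|\xi_k\|_{A_{k-1}^{-1}}^2-2\kappa_k\bigr)\le16\tau, \tag{9}$$
$$\sum_{k\le n}\mathbf 1\{\|e_k\|_{A_{k-1}}\le\beta\}\bigl(\|e_k\|_{\widehat H_k}^2-\tfrac32\|e_k\|_{H_k}^2\bigr)\le\beta^2/12. \tag{10}$$
All three follow from Ville's inequality and the following conditional moment bounds.

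- For (8), the exponential of $1/16$ times a summand has mean at most $1$, by sub-Gaussianity.
- For (9), let $\Sigma=X_kA_{k-1}^{-1}X_k^\top$, whose trace is $\kappa_k\le2$. Averaging over an auxiliary Gaussian vector gives $\mathbb E\exp(\boldsymbol\eta_k^\top\Sigma\boldsymbol\eta_k/8)\le\det(I-\Sigma/4)^{-1/2}\le e^{\kappa_k/4}$.
- For (10), rows with $p_j=1$ contribute nonpositive terms. For any other row on which the indicator is $1$, (2) shows that $U=s_j\langle x_j,e_k\rangle^2$ lies in $[0,b]$ with $b=\beta^2/(48\tau)$. Convexity and $e^{1/2}-1<3/4$ give $\mathbb E\exp\bigl((U-\frac32\mathbb EU)/(2b)\bigr)\le1$.

We show by induction that $\|e_n\|_{A_{n-1}}\le\beta$. Assume this for all earlier contacts. Sum (7), using $\|e_k\|^2_{A_k}=\|e_k\|^2_{A_{k-1}}+\|e_k\|^2_{\widehat H_k}$ and $\|e_0\|\le1$. Apply (5), (8) and (9), and apply (10) at $n-1$. Since $5+64\tau+16d\tau\le\beta^2/2$, we get
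$$\|e_n\|_{A_{n-1}}^2\le\tfrac12\beta^2+\tfrac1{12}\beta^2+\tfrac14\max\bigl\{\beta^2,\|e_n\|_{A_{n-1}}^2\bigr\}.$$
This forces $\|e_n\|_{A_{n-1}}\le\beta$. We may now apply (10) at $n$, and the same sum gives
$$\|e_n\|_{A_n}^2+\tfrac14\sum_{k\le n}\|e_k\|_{H_k}^2\le\beta^2. \tag{11}$$
This proves the first claim. ∎

### A.3 Proof of Theorem 3: stale predictions

Let $J=\lfloor\log_2T\rfloor+1$. The next lemma uses the dyadic decomposition of Rademacher and Menshov.

**Lemma 1.** *On the event of A.1, for all $m<n$,*
$$\sum_{k=m+1}^nA_{k-1}^{-1}H_kA_{k-1}^{-1}\preceq4J^2A_m^{-1}.$$

*Proof.* Set $R_k=A_{k-1}^{-1}$ for $m<k\le n$, and $R_{n+1}=0$. For an interval $\mathcal I=[a,b]\subseteq(m,n]$, let $D_{\mathcal I}=R_a-R_{b+1}$. Since $0\preceq D_{\mathcal I}\preceq R_a$, we have $D_{\mathcal I}R_a^{-1}D_{\mathcal I}\preceq D_{\mathcal I}$. Also $\sum_{k\le a}H_k\preceq V_{a-1}+H_a\preceq4R_a^{-1}$.

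Use dyadic intervals aligned at the right endpoint $n$. Each $[k,n]$ is a disjoint union of at most $J$ of them, and $R_k$ is the sum of the corresponding $D_{\mathcal I}$. An interval $[a,b]$ is used only when $k\le a$. For any vector $v$, Cauchy–Schwarz therefore gives
$$\sum_k\|R_kv\|_{H_k}^2\le J\sum_{\mathcal I=[a,b]}\ \sum_{k\le a}\|D_{\mathcal I}v\|_{H_k}^2\le4J\sum_{\mathcal I}v^\top D_{\mathcal I}v.$$
Intervals of one length are disjoint, so their matrices sum to at most $R_{m+1}=A_m^{-1}$. There are at most $J$ lengths. ∎

Fix $m<n$. Let $F$ have one column $A_m^{1/2}A_{k-1}^{-1}x$ for each action $x$ of each contact $k\in(m,n]$. Then $FF^\top\preceq4J^2I$ and $\operatorname{tr}FF^\top\le\sum_{m<k\le n}\kappa_k$. By (6),
$$A_m^{1/2}(e_n-e_m)=F\boldsymbol\eta-Fv+r,$$
where $\boldsymbol\eta$ stacks the noise vectors, $v$ stacks the vectors $X_ke_k$, and $\|r\|\le(n-m)/T\le1$.

The columns of $F$ are predictable. For predictable columns and conditionally $1$-sub-Gaussian noise, Theorem 1 of Abbasi-Yadkori et al. (2011) states that, except with probability $\delta$, for all $n$,
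$$\|F\boldsymbol\eta\|^2_{(I+FF^\top)^{-1}}\le\ln\det(I+FF^\top)+2\ln(1/\delta).$$
Take a union bound over $0\le m<T$ and use $\ln\det(I+FF^\top)\le\operatorname{tr}FF^\top$. This yields
$$\|e_n-e_m\|_{A_m}^2=O(J^2)\Bigl(\tau+\sum_{m<k\le n}\bigl(\kappa_k+\|e_k\|_{H_k}^2\bigr)\Bigr).$$

Every $k$ belongs to at most $M$ of the intervals $(m(n),n]$, one per agent. By (5), (11) and $N\le10Md\tau$,
$$\frac1M\sum_n\|e_n-e_{m(n)}\|_{A_{m(n)}}^2=O(d\tau^4). \tag{12}$$
The quiet actions in buffer $n$ satisfy $\sum_x\|x\|^2_{A_{m(n)}^{-1}}<1/M$. Their total squared prediction error is therefore at most
$$2\|e_n\|_{H_n}^2+\frac2M\|e_n-e_{m(n)}\|_{A_{m(n)}}^2 .$$
Sum this using (11) and (12). The at most $M$ unfinished buffers add at most $\beta^2/M$ each. ∎

### A.4 Proof of Theorem 4

The failure event adds at most $2$ to the expected regret. Outside it, contact rounds cost at most $2N\le20Md\tau$.

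Under UCB, Theorem 3 bounds the regret of a quiet round by $2\beta\|x_t\|_{(A^{i_t})^{-1}}$. The squares of these norms sum to at most $(N+M)/M\le11d\tau$. Cauchy–Schwarz gives the first bound.

For IGW, Lemma 3 of Foster and Rakhlin (2020), rescaled to $[-1,1]$, states that for every mean reward function $f$,
$$\mathbb E_x[\max f-f(x)]\le\frac{2K}\mu+\frac\mu4\,\mathbb E_x\bigl(\hat f(x)-f(x)\bigr)^2 .$$
Whether a round is quiet is decided before its action is drawn, so we may sum this over quiet rounds. Clipping does not increase the error and bounds its square by $4$. By Theorem 3, the expected sum is at most $2KT/\mu+O(\mu d\tau^4)$, which gives the second bound.

Stopping communication at the budget changes the run only on the failure event. ∎

## Appendix B: Proof of the Lower Bound

In each of about $d/\ln d$ phases, every agent will need the sign of an inner product between its own random vector and a hidden vector. One such sign costs $\Omega(d)$ bits. A single message containing $\theta^*$ would reveal all the signs, so the proof must use the fact that nobody knows $\theta^*$ until the last phase.

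Information is measured in nats. All coins of the protocol are treated as public.

### B.1 An inner-product lemma

**Lemma 2.** *Let $a,b$ be independent and uniform on $\{\pm1\}^n$, and let $Z=\langle a,b\rangle$. Let $\mathcal G$ be a $\sigma$-field such that, on an event $\mathcal E\in\mathcal G$, the conditional law of $(a,b)$ is a product. Then for $0<\zeta\le1/4$,*
$$\mathbb E\bigl(\mathbb E[Z\mid\mathcal G]\bigr)^2\le n\Pr(\mathcal E^c)+4\zeta n+(2+1/\zeta)\bigl(I(a;\mathcal G)+I(b;\mathcal G)\bigr).$$

*Proof.* Consider a law $\nu$ on the cube with mean $\bar v$, covariance $C$, and relative entropy $D$ from the uniform law. We use the variational inequality $\mathbb E_\nu\phi\le D+\ln\mathbb E_{\rm unif}e^\phi$.

Taking $\phi(v)=\langle\bar v,v\rangle$ gives $\|\bar v\|^2\le2D$. Hence $\operatorname{tr}C\ge n-2D$.

Let $Q$ project onto the eigenvectors of $C$ with eigenvalue above $1$, and let $r$ be its rank. Averaging over an auxiliary Gaussian vector gives
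$$\mathbb E_{\rm unif}e^{\zeta\|Qv\|^2}\le(1-2\zeta)^{-r/2}\le e^{r(\zeta+2\zeta^2)}.$$
Thus $\operatorname{tr}(QC)-r\le D/\zeta+2\zeta n$. Let $\bar C$ be $C$ with its eigenvalues capped at $1$. We have shown
$$\operatorname{tr}\bar C\ge n-2\zeta n-(2+1/\zeta)D .$$

Apply this to the conditional laws of $a$ and $b$. On $\mathcal E$,
$$\operatorname{Var}(Z\mid\mathcal G)\ge\operatorname{tr}(C_aC_b)\ge\operatorname{tr}(\bar C_a\bar C_b)\ge\operatorname{tr}\bar C_a+\operatorname{tr}\bar C_b-n.$$
The last step uses $\operatorname{tr}((I-\bar C_a)(I-\bar C_b))\ge0$. The expected relative entropies are the two mutual informations. The lemma now follows from $n=\mathbb E\operatorname{Var}(Z\mid\mathcal G)+\mathbb E(\mathbb E[Z\mid\mathcal G])^2$. ∎

### B.2 The instance

Set $\epsilon=10^{-4}$, $c_1=\epsilon^2/16$, and
$$n=\lfloor d/2\rfloor,\qquad P=\Bigl\lfloor \frac{c_1n}{\ln n}\Bigr\rfloor,\qquad m=\Bigl\lfloor \frac T{MP}\Bigr\rfloor,\qquad \Delta=\frac{\epsilon}{\sqrt{mn}}.$$
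For $k\in[P]$ and $i\in[M]$, draw $b_k,a_{ik}\in\{\pm1\}^n$ and $\sigma_k\in\{0,1\}$, all uniform and independent. Let $u_k=\sum_{j\le k}\sigma_jb_j$. In $\mathbb R^{n+1+P}\subseteq\mathbb R^d$, define
$$\theta^*=\sqrt3\,\Delta\,\bigl(\sqrt n\,u_P,\ -nP,\ -n\sqrt P\,\sigma\bigr),$$
$$x_{ik}=\frac1{\sqrt3}\Bigl(\frac{a_{ik}}{\sqrt n},\ \frac{\langle a_{ik},u_{k-1}\rangle}{nP},\ \Bigl(\frac{\mathbf 1\{j>k\}\langle a_{ik},b_j\rangle}{n\sqrt P}\Bigr)_{j\in[P]}\Bigr).$$
Then $\|x_{ik}\|\le1$. Also $\|\theta^*\|\le3\Delta nP\le1$, because $m\ge d^3$. In the inner product, the terms with $j\ne k$ cancel:
$$\langle x_{ik},\theta^*\rangle=\Delta\,\sigma_k\langle a_{ik},b_k\rangle . \tag{13}$$

There are $P$ phases. In phase $k$, the agents are activated cyclically, $m$ times each, and agent $i$ is offered $\{x_{ik},-x_{ik}\}$. Any remaining rounds offer only $0$. Every realization is an oblivious instance.

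To generate rewards, let $g_{ik}\in\mathbb R^m$ have entries equal to (13) plus independent standard Gaussian noise. When agent $i$ plays $\chi x_{ik}$ with $\chi=\pm1$, it receives $\chi$ times the next entry of $g_{ik}$.

By construction and (13), nothing that any party observes before phase $k$ depends on $\sigma_k$.

### B.3 Information about the hidden vectors is used up

Fix an agent $i$. Let $\Pi_{ik}$ be the transcript of its link in phase $k$, and let $\ell_{ik}$ be its expected length. Let $\mathcal H_k$ consist of the public coins and $(a_{ij},x_{ij},g_{ij},\Pi_{ij})_{j\le k}$. Define
$$f_{ik}=I(b_k;\mathcal H_{k-1}\mid u_{k-1},b_{>k},\sigma_{<k}).$$

**Lemma 3.** $\sum_kf_{ik}\le4\sum_k\ell_{ik}+P(6c_1n+4)$.

*Proof.* Let $S_k=(u_k,b_{>k})$ and $\Phi_k=I(S_k;\mathcal H_k\mid\sigma_{\le k})$. Then $\Phi_0=0$ and $\Phi_P\ge0$.

The coin $\sigma_k$ is independent of $(b_1,\dots,b_P,\sigma_{<k},\mathcal H_{k-1})$. If $\sigma_k=0$, then $S_k$ is $S_{k-1}$ with $b_k$ deleted. By the chain rule, its information with $\mathcal H_{k-1}$ is $\Phi_{k-1}-f_{ik}$. If $\sigma_k=1$, then $S_k$ is a function of $S_{k-1}$, and this information is at most $\Phi_{k-1}$. Hence
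$$I(S_k;\mathcal H_{k-1}\mid\sigma_{\le k})\le\Phi_{k-1}-f_{ik}/2 .$$

Now reveal the new parts of $\mathcal H_k$ in the following order, and apply the chain rule.

- The vector $a_{ik}$ is independent of everything so far and adds no information.
- The rest of $x_{ik}$ is determined by at most $P$ integers in $[-nP,nP]$. It adds at most $P\ln(2nP+1)\le3c_1n$.
- The vector $g_{ik}$ adds at most the expected relative entropy of its law given the instance from $N(0,I_m)$. This is at most $m\Delta^2n/2\le1$.
- The transcript adds at most its entropy. A string of length $l$ has a prefix-free code of length $2l+1$, so this is at most $2\ell_{ik}+1$.

Thus $\Phi_k\le\Phi_{k-1}-f_{ik}/2+3c_1n+2\ell_{ik}+2$. Summing over $k$ proves the lemma. ∎

### B.4 Proof of Theorem 5

For small enough $c$, the communication bound implies that the average of $\ell_{ik}$ over all pairs $(i,k)$ is at most $c_1n$. By Lemma 3, the average of $f_{ik}$ is at most $10c_1n+4$, which is at most $\epsilon n/4$ when $d_0$ is large. By Markov's inequality, at least half of the pairs satisfy
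$$\ell_{ik}\le\epsilon^2n/4\qquad\text{and}\qquad f_{ik}\le\epsilon n. \tag{14}$$

Fix such a pair and one of its $m$ rounds. Let $\chi$ be the sign played in that round, let $Z=\langle a_{ik},b_k\rangle$, and let $\mathcal E=\{|\Pi_{ik}|\le\epsilon n\}$. Write $\mathbb P_1$ for the law conditioned on $\sigma_k=1$. By (14), $\mathbb P_1(\mathcal E^c)\le\epsilon/2$.

**Removing the agent's own rewards.** Let $\mathbb P_0$ be the same experiment with $g_{ik}$ replaced by pure noise. Condition on the instance, the coins and all other noise. By Pinsker's inequality, the two laws are then within total variation distance $\sqrt m\Delta|Z|/2=\epsilon|Z|/(2\sqrt n)$. Since $\mathbb EZ^2=n$,
$$\mathbb P_0(\mathcal E^c)\le\epsilon,\qquad \mathbb E_1[\chi Z]\le\mathbb E_0[\chi Z]+\epsilon\sqrt n. \tag{15}$$

**Product structure.** Work under $\mathbb P_0$. Let $\mathsf A=(a_{ik},g_{ik})$, and let $\mathsf B$ contain all other independent draws, including the public coins and the other noise variables. Then $\mathsf A$ and $\mathsf B$ are independent. The tuple
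$$\mathcal G_0=(\mathcal H_{k-1},\sigma_{<k},u_{k-1},b_{>k})$$
is a function of $\mathsf B$, and $I(b_k;\mathcal G_0)=f_{ik}$.

The vector $x_{ik}$ is a function of $(\mathsf A,\mathcal G_0)$. So the messages and actions of agent $i$ in phase $k$ are determined by $\mathsf A$, $\mathcal G_0$ and the messages it receives. The messages it receives are determined by $\mathsf B$ and those it has sent. Consequently, given $\mathcal G_0$, each value of $(\Pi_{ik},\chi)$ corresponds to a product set of pairs $(\mathsf A,\mathsf B)$.

Let $\mathcal G$ be generated by $\mathcal G_0$ and the variable that equals $(\Pi_{ik},\chi)$ on $\mathcal E$ and a special symbol elsewhere. This variable has entropy at most $\epsilon n+2$. On $\mathcal E$, the vectors $a_{ik}$ and $b_k$ are conditionally independent given $\mathcal G$. Moreover, when $d_0$ is large,
$$I(a_{ik};\mathcal G)+I(b_k;\mathcal G)\le f_{ik}+2(\epsilon n+2)\le4\epsilon n .$$

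**Regret.** Lemma 2 with $\zeta=0.01$ gives $\mathbb E_0(\mathbb E_0[Z\mid\mathcal G])^2\le0.09n$. The variable $\chi\mathbf 1_{\mathcal E}$ is $\mathcal G$-measurable. Cauchy–Schwarz on $\mathcal E$ and on $\mathcal E^c$, together with (15), gives
$$\mathbb E_1[\chi Z]\le(0.3+\sqrt\epsilon+\epsilon)\sqrt n\le0.32\sqrt n .$$
Since $\mathbb EZ^4\le3n^2$, Hölder's inequality gives $\mathbb E|Z|\ge\sqrt{n/3}\ge0.57\sqrt n$. The expected regret in this round is therefore
$$\tfrac12\Delta\,\mathbb E_1\bigl[|Z|-\chi Z\bigr]\ge\Delta\sqrt n/8 .$$

There are at least $MPm/2$ such rounds. The regret averaged over instances is thus at least
$$\frac{\epsilon MP\sqrt m}{16}=\Omega(\sqrt{MPT})=\Omega\bigl(\sqrt{MdT/\ln d}\bigr).$$
Some instance attains this bound. ∎

## Appendix C: Proof of Theorem 7

**The shared state.** Treat each action as a buffer of size one. The proofs of the spectral bound, of (5) and of the row count in A.1 use only the sampling coins. They therefore hold against any environment. Except with probability $O(1/T)$:

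- $\frac12V\preceq A\preceq\frac32V$ at all times, where $V$ is the full regularized Gram matrix;
- $\sum_t\|x_t\|^2_{A^{-1}}\le4d\tau$, with $A$ taken before each action;
- there are $O(d\tau^2)$ refits, and all rewards have magnitude $O(\sqrt\tau)$.

The eigenvalues of $A^{-1}V$ lie in $[2/3,2]$. So (3) contracts the $A$-distance to the ridge solution by a factor of $2/3$, and rounding adds at most $2T^{-3.5}$ per step. Rounding the actions moves the ridge solution by at most $2T^{-4}$ in this norm. After $O(\tau)$ steps,
$$\|w-\hat\theta\|_A\le1,\qquad \hat\theta=V^{-1}X^\top(X\theta^*+\boldsymbol\eta), \tag{16}$$
where $X$ and $\boldsymbol\eta$ contain all data up to the refit.

All transmitted numbers are polynomially bounded in $T$, so a refit costs $O(Md\tau^2)$ bits. The total is $O(Md^2\tau^4)$. The state $(w,A)$ is constant between refits. As in A.4, the budget can be enforced in the worst case.

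**Part (a).** The self-normalized bound quoted in A.3, applied in time order, gives $\|\hat\theta-\theta^*\|_V\le1+\sqrt{5d\tau}$ except with probability $\delta$. With (16), this implies $\|w-\theta^*\|_A\le\beta$. The UCB rule then has regret at most $2\beta\sqrt{4d\tau T}$.

**Part (b).** We use the layering of Auer (2002) and Chu et al. (2011). Run $S=\lceil\log_2T\rceil$ separate copies $(w_s,A_s)$ of the shared state, and set
$$\beta'=1+\sqrt{3/2}\,\bigl(1+\sqrt{2\ln(2KST^2)}\bigr).$$
In each round, start with all actions as candidates. For $s=1,\dots,S$, do the following.

- If some candidate has $\beta'\|x\|_{A_s^{-1}}>2^{-s}$, play it, give the observation to copy $s$ only, and end the round.
- Otherwise, keep the candidates whose value under $w_s$ is within $2\cdot2^{-s}$ of the largest.

If all layers are passed, play any remaining candidate.

Generate independent noise for each round, action and layer in advance. The actions given to copy $s$, its sketch and its refit times depend only on the coins and on the noise of lower layers. Conditionally on these, copy $s$ has a fixed design. For a fixed $x$, its ridge error then satisfies
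$$|\langle x,\hat\theta-\theta^*\rangle|\le\bigl(1+\sqrt{2\ln(2/\delta')}\bigr)\|x\|_{V^{-1}}$$
except with probability $\delta'$. Take $\delta'=1/(KST^2)$ and use (16). Except with probability $O(S/T)$, we have $|\langle x,w_s-\theta^*\rangle|\le\beta'\|x\|_{A_s^{-1}}$ for every round, offered action and layer.

On this event an optimal action is never discarded, and the survivors of layer $s$ have gap at most $4\cdot2^{-s}$. An action played at layer $s$ therefore has gap at most $8\cdot2^{-s}\le8\beta'\|x\|_{A_s^{-1}}$. The squared norms sum to at most $4d\tau$ per layer. The regret is thus at most
$$8\beta'\sqrt{4d\tau ST}+4\cdot2^{-S}T=O\bigl(\tau\sqrt{dT\ln(KT)}\bigr),$$
and the $S$ copies send $O(Md^2\tau^5)$ bits. ∎
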